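# Uniform ellipticity in place of state convexity in stochastic controls with delay and controlled diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic optimal control problems with a discrete delay in which the control acts on both the drift and the diffusion. The data are bounded and smooth, the covariance is uniformly elliptic, and the control set is compact and convex. The drift and covariance are affine in the control, and the running cost is strongly convex in it. Either the state is scalar and the delay may enter every coefficient, or the dimension is arbitrary and the delay enters only control-free terms of the drift and running cost. With no convexity in the state and no restriction on the horizon, we prove that every control satisfying the first-order Pontryagin conditions is globally optimal, and that the excess cost of any control is bounded by its squared residual in these conditions. The main step is to show that the value function has a Lipschitz gradient with respect to both the present state and the past trajectory. A two-dimensional example shows that strong convexity in the control cannot be weakened to convexity.

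*Keywords:* Anticipated backward stochastic differential equation; controlled diffusion; error bound; regularity of the value function; stochastic delay differential equation; sufficient maximum principle

2020 Mathematics Subject Classification: Primary 93E20; Secondary 49K45; 34K50; 35K55

## 1. Introduction

The stochastic maximum principle replaces a control problem by a state equation, an adjoint equation and a pointwise condition on the Hamiltonian. A solution of this system is called an extremal. It is of use only if it is known to be optimal, and the usual guarantee is convexity of the problem jointly in the state and the control.

When the state follows a stochastic delay differential equation (SDDE), the adjoint equation is an anticipated backward stochastic differential equation (BSDE) in the sense of Peng and Yang [23]. Necessary conditions are now available without convexity; see [13] and [21]. The sufficient conditions of [4] and [22] assume it, as do the recent ones of [5] and [19]. Wang, Hodge and Le [25], extending Bismut [1], explained such conditions through conjugate duality: an extremal supplies a solution of a dual convex problem, which certifies optimality. That certificate is not available for general nonlinear dynamics and non-convex costs.

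Without delay, nondegenerate noise can sometimes take the place of convexity. Haussmann [14] studied the optimality of extremal feedback controls for uncontrolled diffusion coefficients. Ma, Protter and Yong [20] and Delarue [9] obtained uniqueness for coupled forward–backward equations from parabolic estimates. With delay, however, the state is a path segment and the noise acts only at its endpoint, so the Bellman equation is degenerate in all but finitely many directions. Controlling the diffusion also makes that equation fully nonlinear. The closest regularity results we know are differentiability in the semilinear case [12], classical solutions of some linear path-dependent equations [2], and $C^{1,\alpha}$ regularity in the present state [6]. Semiconvexity in the past trajectory is assumed in [7], and is derived in [8] from additional convexity conditions on the data.

In this paper we remove convexity in the state for uniformly elliptic systems with discrete delay and controlled diffusion. Our assumptions are Hypotheses 2.1–2.3 below. They require bounded smooth data, a drift and covariance affine in the control, and a running cost strongly convex in the control. In dimension greater than one they also confine the delay to control-free terms of the drift and running cost. Under these assumptions we prove that the value function has a Lipschitz gradient on $\mathbb R^n\times L^2$ (Theorem 4.1). We deduce that there is a unique optimal control $\bar u$ in the Brownian filtration, and that every control $u$ satisfies
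$$C^{-1}\,\mathbb E\int_0^T|u-\bar u|^2\,dt\le J(u)-J(\bar u)\le C\,\mathbb E\int_0^T\rho_u^2\,dt,$$
where $\rho_u$ measures the failure of the first-order condition (Theorem 5.1). In particular, the first-order conditions are necessary and sufficient.

The main difficulty is that the second derivative of the value function in the past trajectory formally obeys a Riccati equation, and might blow up. We perturb the past only on an interval of length $h$. The resulting change in value is a uniformly small submartingale, so ellipticity forces the change in the gradient to be small in mean square. This gains a factor $h$, which compensates for the number of time steps and leaves an inequality that is linear in the unknown bound, up to terms that vanish with $h$. Several auxiliary ideas are borrowed: approximation by polynomials at every scale from Caffarelli [3], freezing of the path from Ekren, Touzi and Zhang [10], and backward continuation over short intervals from [9].

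We do not treat unbounded data, delayed controls, or the moving average delay of [25], so our results complement the convex theory and do not contain it. We do not know whether the restriction on the delay in higher dimensions can be removed.

Section 2 sets up the problem. Sections 3 and 4 establish regularity in the present state and in the past trajectory, respectively. Section 5 proves the maximum principle. Section 6 constructs a non-optimal extremal for a problem whose cost is convex, but not strongly convex, in the control.

## 2. A non-convex control problem with discrete delay

Let $B$ be an $m$-dimensional Brownian motion on its canonical space, with augmented filtration $\{\mathcal F(t)\}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F(t)]$. Fix $T,\delta>0$ and a nonempty compact convex set $\mathbb U\subset\mathbb R^d$. A control is a progressively measurable $\mathbb U$-valued process. With $X_\delta(t)=X(t-\delta)$ and a given deterministic initial path, the $\mathbb R^n$-valued state and the cost to be minimized are
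$$dX(t)=b(t,X(t),X_\delta(t),u(t))\,dt+\sigma(t,X(t),X_\delta(t),u(t))\,dB(t),\tag{2.1}$$
$$J(u)=\mathbb E\Big[\int_0^TG(t,X(t),X_\delta(t),u(t))\,dt+g(X(T))\Big].$$
The arguments of the coefficients are denoted by $(t,x,y,u)$, and $a=\sigma\sigma^\top$. Let $\lambda>0$.

**Hypothesis 2.1.** The functions $b,\sigma,G$ are bounded and uniformly Lipschitz in $t$. They are twice continuously differentiable in $(x,y,u)$ with bounded derivatives. The function $g$ and its first three derivatives are bounded. Moreover, $a\ge\lambda I$.

**Hypothesis 2.2.** The functions $b$ and $a$ are affine in $u$, and $G_{uu}\ge\lambda I$.

**Hypothesis 2.3.** One of the following holds:

(i) $n=1$;

(ii) $\sigma$ is independent of $y$, $b=b_0(t,x,y)+b_1(t,x,u)$, and $G=G_0(t,x,y)+G_1(t,x,u)$.

The Hamiltonian is $\mathcal H(t,x,y,u,p,q)=\langle b,p\rangle+\langle\sigma,q\rangle+G$. The adjoint processes of a control solve the anticipated BSDE
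$$dP(t)=-\{\mathcal H_x(t)+\mathbb E_t[\mathcal H_y(t+\delta)]\}\,dt+H(t)\,dB(t),\qquad P(T)=g_x(X(T)).\tag{2.2}$$
Here the derivatives of $\mathcal H$ are evaluated along $(X,X_\delta,u,P,H)$, and $\mathcal H_y(t)=0$ for $t>T$. By [23], (2.2) has a unique square-integrable solution, with norm bounded independently of the control and the initial data. Our $\mathcal H,P,H$ have the opposite signs to those in [25].

**Definition 2.1.** The residual $\rho_u(t)$ is the least $\rho\ge0$ such that
$$\langle\mathcal H_u(t),v-u(t)\rangle\ge-\rho\,|v-u(t)|\quad\text{for all }v\in\mathbb U.\tag{2.3}$$
The control $u$ is an *extremal* if $\rho_u=0$, $d\mathbb P\otimes dt$-a.e.

Note that a control which minimizes $\mathcal H$ pointwise, as required in [25, (4.17)], is an extremal.

Let $\mathbb M=\mathbb R^n\times L^2((-\delta,T);\mathbb R^n)$, with Hilbert norm $\|\cdot\|$. The $L^1$ and $L^\infty$ norms in time are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $z=(x,\varphi)\in\mathbb M$, let $J(t,z;u)$ be the cost on $[t,T]$ when $X(t)=x$ and $X=\varphi$ before $t$. Let $V(t,z)$ be its infimum over controls adapted to the increments of $B$ after $t$. Only the values of $\varphi$ on $(t-\delta,t)$ matter. For a path $X$ we abbreviate $V(t,X(t),X)$ to $V(t,X)$, and similarly for the gradient $DV=(D_xV,D_\varphi V)$.

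We use the dynamic programming principle in the following standard form (see [17]):
$$V(t,z)=\inf_uJ_s(t,z;u),\qquad J_s(t,z;u)=\mathbb E\Big[\int_t^sG\,dr+V(s,X)\Big],\qquad t\le s\le T.$$
Together with Gronwall's inequality and the boundedness of the coefficients, it gives
$$|V(t,x,\varphi)-V(t',x',\varphi')|\le C\Big\{|t-t'|^{1/2}+|x-x'|+\Big(\int_{-\delta}^{t\wedge t'}|\varphi-\varphi'|^2\wedge1\,dr\Big)^{1/2}\Big\}.\tag{2.4}$$
The process $V(\cdot,X)+\int G$ is a continuous submartingale, and is a martingale exactly when $u$ is optimal. By optional stopping, $s$ may therefore be replaced by a stopping time depending on $u$. Statements for deterministic initial data will also be applied conditionally on $\mathcal F(t)$, by fixing the Brownian path up to $t$.

**Proposition 2.1.** *Assume Hypothesis 2.1. Let $u$ be a control from $(t,z)$, with adjoint processes $(P,H)$. For $\zeta=(e,\eta)\in\mathbb M$, set*
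$$\ell(\zeta)=\langle P(t),e\rangle+\int_{t-\delta}^t\langle\mathbb E[\mathcal H_y(r+\delta)],\eta(r)\rangle\,dr.$$
*Then*
$$|J(t,z+\zeta;u)-J(t,z;u)-\ell(\zeta)|\le C(|e|^2+\|\eta\|_\infty^2).\tag{2.5}$$
*If $P$ and $H$ are bounded, the right-hand side can be replaced by $C\|\zeta\|^2$, where $C$ also depends on their bounds. Every optimal control is an extremal.*

*Proof.* Let $X'$ be the state of a control $u'$ from $(t,z+\zeta)$, and put $\xi=X'-X$. The Itô formula for $\langle P,\xi\rangle$ and a shift of the time variable give
$$\begin{aligned}J(t,z+\zeta;u')-J(t,z;u)=\ell(\zeta)&+\mathbb E\big[g(X'(T))-g(X(T))-\langle P(T),\xi(T)\rangle\big]\\&+\mathbb E\int_t^T\big\{\mathcal H(r,X',X'_\delta,u',P,H)-\mathcal H(r)-\langle\mathcal H_x,\xi\rangle-\langle\mathcal H_y,\xi_\delta\rangle\big\}\,dr.\end{aligned}$$
For $u'=u$, the integrand is bounded in modulus by $C(1+|P|+|H|)(|\xi|^2+|\xi_\delta|^2)$. The two bounds follow from $\mathbb E\sup_{[t,T]}|\xi|^4\le C(|e|+\|\eta\|_\infty)^4$ and $\mathbb E\sup_{[t,T]}|\xi|^2\le C\|\zeta\|^2$, respectively.

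For $\zeta=0$ and $u'=u+\theta(v-u)$, the right-hand side is $\theta\,\mathbb E\int\langle\mathcal H_u,v-u\rangle\,dr+O(\theta^2)$. This proves the last assertion. □

In particular, $V(t,\cdot,\varphi)$ is semiconcave, uniformly in $(t,\varphi)$.

## 3. Regularity in the present state

Hypotheses 2.1–2.3 are in force throughout Sections 3–5.

### 3.1. A uniform Schauder estimate

The delayed state acts as a time-dependent coefficient with no uniform modulus of continuity. Hypothesis 2.3 serves only to make the following lemma applicable. Write $\mathcal C_r=[t_0,t_0+r^2)\times\{|x-x_0|<r\}$, and let $[\,\cdot\,]_\beta$ be the parabolic Hölder seminorm.

**Lemma 3.1.** *Let $F(t,M)$ be concave and uniformly elliptic in $M$, with $F(t,0)=0$. Suppose either that $F$ is independent of $t$, or that $n=1$ and $F(t,M)/(1+|M|)$ is uniformly Lipschitz in $t$. Then every bounded continuous viscosity solution of $w_t+F(t,D^2w)=0$ in $\mathcal C_r$ satisfies*
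$$r|Dw|+r^2|D^2w|+r^{2+\bar\alpha}[D^2w]_{\bar\alpha}\le C\sup_{\mathcal C_r}|w|\quad\text{on }\mathcal C_{r/2}.$$
*The constants $C$ and $\bar\alpha\in(0,1)$ depend only on $n$ and the ellipticity constants.*

*Proof.* The first case is the parabolic Evans–Krylov theorem; see [15] and [24].

In the second case we use a classical one-dimensional argument. By [24], $w$ is a classical solution, so $f=w_x$ is a weak solution of $f_t+(F(t,f_x))_x=0$. Hence $f$ and its difference quotients in $x$ solve equations of the form $k_t+(ck_x)_x=0$, with $c$ measurable and between the ellipticity constants. Caccioppoli's inequality for $f$ and interpolation bound $w_{xx}$ locally in $L^2$ by $\sup|w|$. The De Giorgi–Nash–Moser theorem [16, Chapter III] bounds an interior Hölder norm of each difference quotient by its $L^2$ norm. Letting the increment tend to zero proves the estimate. □

Fix $\alpha=\bar\alpha/2$. A *stage* is an interval $[T_0,T_1]$ with $T_1=T-j\delta>0$ for an integer $j\ge0$, and $T_0=\max(T_1-\delta,0)$. We call it *prepared* if
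$$\|V(T_1,\cdot,\varphi)\|_{C^{2,\alpha}}\le C,\qquad|V(T_1,x,\varphi)-V(T_1,x,\varphi')|\le C\|\varphi-\varphi'\|_1\tag{3.1}$$
for all arguments, and the same holds for every later stage. The last stage is prepared because $V(T,\cdot)=g$. We shall see in Theorem 4.1 that all stages are.

Until then we work in a prepared stage, and constants may depend on those in (3.1). A change of the path after $T_0$ does not affect the delayed argument before $T_1$. Dynamic programming therefore gives, for $t\in[T_0,T_1]$,
$$|V(t,x,\varphi)-V(t,x,\varphi')|\le C\|\varphi-\varphi'\|_1\quad\text{if }\varphi=\varphi'\text{ before }T_0.\tag{3.2}$$

**Proposition 3.1.** *In a prepared stage, $\|V(t,\cdot,\varphi)\|_{C^{2,\alpha}}\le C$ for all $t\in[T_0,T_1]$ and all $\varphi$.*

*Proof.* Fix $t_0\in[T_0,T_1)$, $x_0$ and $\varphi$. By (2.4) we may take $\varphi$ Lipschitz before $t_0$, provided that no estimate uses its Lipschitz constant. Set $\varphi=x_0$ after $t_0$, and let $y(t)=\varphi(t-\delta)$.

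For a quadratic polynomial $\pi$ on $\mathbb R^n$, write $|\pi|=|D\pi(x_0)|+|D^2\pi|$. With $b,a,G$ evaluated at $(t_0,x_0,y(t),u)$, define
$$k_\pi(t,u)=\langle b,D\pi(x_0)\rangle+\tfrac12\langle a,D^2\pi\rangle+G,\qquad\underline k_\pi(t)=\min_{u\in\mathbb U}k_\pi(t,u),$$
$$f_\pi(t,x)=V(t,x,\varphi)-\pi(x)+\int_{t_0}^t\underline k_\pi\,ds.$$

Let $r\le1$, $|x-x_0|\le r$ and $t_0\le t\le\tau\le(t_0+r^2)\wedge T_1$, where $\tau$ is a stopping time. The state from $(t,x,\varphi)$ stays within $O(r)$ of $x_0$ up to $\tau$, in every $L^p$. By (3.2), replacing its path on $(t,\tau)$ by $x_0$ changes $V(\tau,X)$ by $O(r^3)$ in mean. Dynamic programming and the Itô formula for $\pi(X)$ give
$$f_\pi(t,x)=\inf_u\mathbb E\Big[\int_t^\tau(k_\pi-\underline k_\pi)\,ds+f_\pi(\tau,X(\tau))\Big]+O((1+|\pi|)r^3).\tag{3.3}$$

Suppose first that $r^2\ge T_1-t_0$. Take $\tau=T_1$, and let $\pi$ be the second-order Taylor polynomial of $V(T_1,\cdot,\varphi)$ at $x_0$, with its constant term adjusted so that $f_\pi(T_1,x_0)=0$. Then (3.1) and (3.3) yield
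$$|\pi|\le C,\qquad|f_\pi(t,x)|\le Cr^{2+\alpha}\quad\text{for }t\in[t_0,T_1],\ |x-x_0|\le r.\tag{3.4}$$

Now suppose that $r^2\le T_1-t_0$, and put $\mathcal E=\mathcal E(r,\pi)=\sup_{\mathcal C_r}|f_\pi|$. By semiconcavity, $f_\pi(t,\cdot)$ has Lipschitz constant at most $C\{\mathcal E/r+(1+|\pi|)r\}$ on $|x-x_0|\le3r/4$. For $(t,x)\in\mathcal C_{r/2}$, let
$$\hat X=x+\int_t^\cdot\sigma(t_0,x_0,y(s),u(s))\,dB(s),$$
and let $\tau$ be the exit time of $(s,\hat X(s))$ from $\mathcal C_{r/2}$. The variable $D=|X(\tau)-\hat X(\tau)|$ satisfies $\mathbb ED^2\le Cr^4$, and so $\mathbb E[D;D>r/4]\le Cr^3$.

Let $w$ be the infimum in (3.3) with $\hat X$ in place of $X$. We use the local Lipschitz bound on $\{D\le r/4\}$ and (2.4) on its complement, and obtain
$$|f_\pi-w|\le Cr\mathcal E+C(1+|\pi|)r^3\quad\text{on }\mathcal C_{r/2}.$$
We also have $|w|\le\mathcal E$. As the value of a uniformly elliptic exit time problem (see [11]), $w$ is a continuous viscosity solution of $w_t+F(t,D^2w)=0$, where
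$$F(t,M)=\min_{u\in\mathbb U}\big\{\tfrac12\langle a(t_0,x_0,y(t),u),M\rangle+k_\pi(t,u)\big\}-\underline k_\pi(t).$$
Under Hypothesis 2.3(ii), $F$ is independent of $t$. Hence Lemma 3.1 applies in both cases.

Let $\hat\pi$ be the second-order Taylor polynomial of $w(t_0,\cdot)$ at $x_0$. Then $|\hat\pi|\le C\mathcal E/r^2$. Integrating the equation in time shows that, for $\theta\le1/4$,
$$\Big|w(t,x)-\hat\pi(x)+\int_{t_0}^tF(s,D^2\hat\pi)\,ds\Big|\le C\theta^{2+\bar\alpha}\mathcal E\quad\text{on }\mathcal C_{\theta r}.$$
Since $\underline k_{\pi+\hat\pi}-\underline k_\pi=F(\cdot,D^2\hat\pi)+O(\mathcal E/r)$, it follows that
$$\mathcal E(\theta r,\pi+\hat\pi)\le C(\theta^{2+\bar\alpha}+r)\,\mathcal E(r,\pi)+C(1+|\pi|)r^3.\tag{3.5}$$

Choose $\theta$, and then $r_*\le1$, so that $C(\theta^{2+\bar\alpha}+r_*)\le\theta^{2+\alpha}$. Let $r_0=\min(r_*,\sqrt{T_1-t_0})$. Take $\pi_0=0$ if $r_0=r_*$, and the polynomial in (3.4) otherwise. Iterate (3.5) with $r_j=\theta^jr_0$. The numbers $m_j=1+|\pi_j|+r_j^{-2-\alpha}\mathcal E(r_j,\pi_j)$ satisfy
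$$m_0\le C,\qquad m_{j+1}\le(1+Cr_j^\alpha+Cr_j^{1-\alpha})\,m_j,$$
and so are bounded. Together with (3.4), this shows that on every ball of radius $r\le r_*$ the function $V(t_0,\cdot,\varphi)$ is within $Cr^{2+\alpha}$ of a quadratic polynomial. Campanato's characterization of $C^{2,\alpha}$ completes the proof. □

### 3.2. The adjoint processes of an optimal control

By (2.4), Proposition 3.1 and interpolation, $D_xV$ and $D_x^2V$ are uniformly continuous on a prepared stage. Let $X$ be an Itô process with bounded coefficients, and let $[t,t+\Delta]$ lie in the stage. The function $f=V(t+\Delta,\cdot,X(\cdot\wedge t))$ is $\mathcal F(t)$-measurable. From (3.2) and interpolation we obtain, uniformly in $L^2$ as $\Delta\to0$,
$$\begin{gathered}V(t+\Delta,X)=f(X(t+\Delta))+O(\Delta^{3/2}),\qquad D_xV(t+\Delta,X)=Df(X(t+\Delta))+O(\Delta^{3/4}),\\\|f-V(t,\cdot,X)\|_{C^2}=o(1).\end{gathered}\tag{3.6}$$

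**Proposition 3.2.** *Let $s$ belong to a prepared stage, and let $u$ be optimal from $(s,z)$. Then, on $[s,T]$,*
$$P(t)=D_xV(t,X),\qquad H(t)=D_x^2V(t,X)\,\sigma(t,X,X_\delta,u).\tag{3.7}$$
*Moreover, $V(s,z+\zeta)\le V(s,z)+\ell(\zeta)+C\|\zeta\|^2$ for all $\zeta\in\mathbb M$. If $s'\ge s$ and $V(s',\cdot)$ is differentiable, then*
$$D_\varphi V(s',X)(t)=\mathbb E_{s'}[\mathcal H_y(t+\delta)]\quad\text{for almost all }t\in(s'-\delta,s').\tag{3.8}$$

*Proof.* Conditionally on $\mathcal F(t)$, the function $J(t,\cdot\,;u)$ majorizes $V(t,\cdot)$ and agrees with it at the current state. Thus (2.5) gives (3.8) and the formula for $P$. By (3.6),
$$P(t+\Delta)-\mathbb E_tP(t+\Delta)=D_x^2V(t,X)\int_t^{t+\Delta}\sigma\,dB+o(\Delta^{1/2})\quad\text{in }L^2.$$
Comparing this with (2.2), and summing the squared errors over a partition of vanishing mesh, gives the formula for $H$. In particular $P$ and $H$ are bounded, so the upper bound follows from Proposition 2.1. □

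We shall also need to evaluate $V$ along processes which are not controlled states.

**Lemma 3.2.** *Let $[s,s']$ lie in a prepared stage. Let $X$ start from $(s,z)$ and satisfy $dX=\beta\,dt+\gamma\,dB$, with $\beta,\gamma$ bounded and progressively measurable. For any control $v$, with $b,a,G$ evaluated at $(t,X,X_\delta,v)$,*
$$V(s,z)\le\mathbb E\Big[V(s',X)+\int_s^{s'}\Big\{G+\langle D_xV(t,X),b-\beta\rangle+\tfrac12\langle D_x^2V(t,X),a-\gamma\gamma^\top\rangle\Big\}\,dt\Big].$$

*Proof.* On an interval $[t,t+\Delta]$, let $X'$ be the state controlled by $v$ which agrees with $X$ up to $t$. Then
$$V(t,X)\le\mathbb E_t\Big[\int_t^{t+\Delta}G(r,X',X_\delta,v)\,dr+V(t+\Delta,X')\Big].$$
Apply (3.6), with the same $f$, to $X$ and $X'$, and use the Itô formula for $f(X)$ and $f(X')$. This gives the asserted inequality on $[t,t+\Delta]$ with error $o(\Delta)$. Sum over a partition. □

## 4. Regularity in the past trajectory

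We continue to work in a prepared stage $[T_0,T_1]$. We use the fact that a continuous function on a Hilbert space which is both $L$-semiconcave and $L$-semiconvex has an $L$-Lipschitz gradient [18].

**Definition 4.1.** A time $s$ is *regular* if, for every $t\in[s,T]$, the function $V(t,\cdot)$ has a Lipschitz gradient on $\mathbb M$, uniformly in $t$, and there is an optimal control from $(t,z)$ depending measurably on $z$.

For $K\ge1$ and $h>0$, a time $s$ has *property* $(K,h)$ if
$$V(s,x,\varphi+\eta)+V(s,x,\varphi-\eta)-2V(s,x,\varphi)\ge-K\|\eta\|^2$$
for all $(x,\varphi)$ and all $\eta$ supported in a subinterval of $[T_0,T_1]$ of length at most $h$.

In this section, **constants denoted by $C$ depend only on the data and on (3.1)**. They do not depend on $K$, on $h$, or on the Lipschitz constant of $DV$. Constants denoted by $C'$ may depend on all of these.

**Lemma 4.1.** *Let $s$ be regular with property $(K,h)$, and let $I,I'$ be subintervals of the stage of length at most $h$. Then the restriction of $V(s,\cdot)$ to any translate of $\mathbb R^n\times L^2(I\cup I')$ has a $CK$-Lipschitz gradient.*

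*Proof.* By Proposition 3.2, $f=C\|\cdot\|^2-V(s,\cdot)$ is convex. Write an increment as $e=e_1+e_2+e_3$, with components in $\mathbb R^n$, $L^2(I)$ and $L^2(I'\setminus I)$. Convexity gives $f(z\pm e)\le\frac13\sum_if(z\pm3e_i)$. Proposition 3.1 and property $(K,h)$ now bound the second difference of $f$ in the direction $e$ by $CK\|e\|^2$. □

### 4.1. The problem on a short interval

Call a subinterval $[s,s']$ of the stage a $(K,h)$-*block* if $s'-s\le h\le1\wedge\delta$, the time $s'$ is regular with property $(K,h)$, and
$$\varepsilon:=h^{\alpha/6}+K\sqrt h\le\varepsilon_0.$$
Here $\varepsilon_0>0$ is chosen small enough for the absorptions below, and depends only on the constants $C$. For processes on the block, write $\|v\|_{22}^2=\mathbb E\int_s^{s'}|v|^2\,dt$ and $v^*=\sup_{[s,s']}|v|$.

Fix a block and $z=(x,\varphi)$. Let $\psi$ be a mollification of $V(s,\cdot,\varphi)$ at scale $h^{1/4}$, and put $\Lambda=h^{-1/4}$. Then $\|\psi\|_{C^2}\le C$, $|D^3\psi|\le C\Lambda$, $|D^4\psi|\le C\Lambda^2$ and $\Lambda^2h\le\varepsilon^2$. Define
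$$W(t,x',\varphi')=V(t,x',\varphi')-\psi(x'),\qquad\tilde G=G+\langle b,D\psi\rangle+\tfrac12\langle a,D^2\psi\rangle.$$
By the Itô formula, replacing $(G,V)$ by $(\tilde G,W)$ subtracts $\psi(X(s))$ from $J_{s'}$, and leaves Lemma 3.2 valid.

Hypothesis 2.2 gives $\tilde G_{uu}=G_{uu}\ge\lambda I$. The mixed second derivatives of $\tilde G$ in $u$ and $(x,y)$ are $O(\Lambda)$, and those in $(x,y)$ alone are $O(\Lambda^2)$. By (2.4), Proposition 3.1 and interpolation,
$$|D_xW(t,x',\varphi')|+|D_x^2W(t,x',\varphi')|\le C\varepsilon\tag{4.1}$$
for all $x'$ and $t\in[s,s']$, whenever $\|\varphi'-\varphi\|_{L^2(-\delta,s)}\le\sqrt h$. If two paths $X,X'$ share such a past before $s$, then (4.1) and Lemma 4.1 give
$$|D_xW(s',X)-D_xW(s',X')|+\int_s^{s'}|D_\varphi V(s',X)-D_\varphi V(s',X')|\,dt\le C\varepsilon\,(X-X')^*.\tag{4.2}$$

**Proposition 4.1.** *If $[s,s']$ is a $(K,h)$-block, then $s$ is regular. The functional $J_{s'}(s,z;\cdot)$ has a unique minimizer $\hat u(z)$, which is Lipschitz in $z$ for the norm $\|\cdot\|_{22}$, and*
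$$\|u-\hat u(z)\|_{22}^2\le C\{J_{s'}(s,z;u)-V(s,z)\}.\tag{4.3}$$

*Proof.* Let $\|\zeta\|\le\sqrt h$, and let $X^\pm$ be the states of controls $u^\pm$ from $(s,z\pm\zeta)$. Write $X^\pm=X\pm\xi$ and $u^\pm=v\pm\mu$. Then $\mathbb E[(\xi^*)^2]\le C(\|\zeta\|^2+\|\mu\|_{22}^2)$ and $\|\xi_\delta\|_{22}\le\|\zeta\|$.

The coefficients of the midpoint $X$ differ from $b$ and $\sigma$ at $(t,X,X_\delta,v)$ by $O(|\xi|^2+|\xi_\delta|^2+|\mu|^2)$. Lemma 3.2 and (4.1) therefore give
$$W(s,z)\le\mathbb E\Big[\int_s^{s'}\tilde G(t,X,X_\delta,v)\,dt+W(s',X)\Big]+C\varepsilon(\|\zeta\|^2+\|\mu\|_{22}^2).$$
The bounds on the second derivatives of $\tilde G$ give
$$\tilde G(t,X,X_\delta,v)\le\tfrac12\sum_\pm\tilde G(t,X^\pm,X^\pm_\delta,u^\pm)-\tfrac\lambda4|\mu|^2+C\Lambda^2(|\xi|^2+|\xi_\delta|^2).$$
For the terminal term, use (4.2) for the part of $\xi$ after $s$, and the Lipschitz constant of $DV(s',\cdot)$ for all terms involving the part before $s$. With Young's inequality, this gives
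$$W(s',X)\le\tfrac12\sum_\pm W(s',X^\pm)+C\varepsilon(\xi^*)^2+C'\|\zeta\|^2.$$
Combining these inequalities and using $|D^2\psi|\le C$, we find that
$$\tfrac12\sum_\pm J_{s'}(s,z\pm\zeta;u^\pm)-V(s,z)\ge\tfrac\lambda8\|\mu\|_{22}^2-C'\|\zeta\|^2.\tag{4.4}$$

With $\zeta=0$, (4.4) shows that minimizing sequences are Cauchy. This gives the existence and uniqueness of $\hat u(z)$, and (4.3). With $u^\pm=\hat u(z\pm\zeta)$, it shows that $V(s,\cdot)$ is semiconvex and that $\hat u$ is continuous.

Continuing $\hat u(z)$ optimally after $s'$ gives an optimal control on $[s,T]$, measurable in $z$. Proposition 3.2 then shows that $V(s,\cdot)$ is semiconcave. Hence its gradient is Lipschitz, and (4.4) shows that $\hat u$ is Lipschitz too. The same argument applies uniformly to $[t,s']$ for $t\in[s,s']$. □

The next proposition bounds the loss on a block when the adjoint equation is solved with errors $Y$ and $Z$ in the two components of the terminal gradient.

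**Proposition 4.2.** *Let $[s,s']$ be a $(K,h)$-block, and let $u$ be a control from $(s,z)$ with state $X$. Let $Y$ and $Z(t)$, $s<t<s'$, be $\mathcal F(s')$-measurable, with $|Y|+\|Z\|_1$ square-integrable. Suppose that $(P,H)$ is a square-integrable adapted solution of*
$$dP=-\{\mathcal H_x(t)+\mathbb E_t[D_\varphi V(s',X)(t)+Z(t)]\}\,dt+H\,dB,\qquad P(s')=D_xV(s',X)+Y.\tag{4.5}$$
*Define $\rho$ by (2.3) using this pair, and put $R=J_{s'}(s,z;u)-V(s,z)$. Then*
$$R\le C\big(\|\rho\|_{22}^2+\mathbb E|Y|^2+\mathbb E\|Z\|_1^2\big).\tag{4.6}$$
*If every $t\in[s,s']$ has property $(K,h)$, then also*
$$R\le C\Big(\|\rho\|_{22}^2+\mathbb E|Y|^2+\mathbb E\int_s^{s'}|P(t)-D_xV(t,X)|\,|Z(t)|\,dt+\varepsilon^2\,\mathbb E\|Z\|_1^2\Big).\tag{4.7}$$

*Proof.* Let $\bar u$ be optimal from $(s,z)$, with state $\bar X$ and adjoint processes $(\bar P,\bar H)$. By Propositions 2.1 and 3.2, they satisfy (4.5) with $Y=0$, $Z=0$ and $\rho=0$.

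Let $\tilde{\mathcal H}$ be the Hamiltonian with $\tilde G$ in place of $G$, and set
$$(P_1,H_1)=(P-D\psi(X),\,H-D^2\psi(X)\sigma).$$
Define $(P_0,H_0)$ in the same way from the optimal control. By the Itô formula, both pairs satisfy their equations (4.5) with $(\tilde{\mathcal H},W)$ in place of $(\mathcal H,V)$. The $u$-derivative of the Hamiltonian is unchanged. By (3.7) and (4.1),
$$|P_0|+|H_0|\le C\varepsilon.$$

Put $v=u-\bar u$, $\xi=X-\bar X$, $p=P_1-P_0$, $q=H_1-H_0$ and $\bar p^{\,2}=\mathbb E[(p^*)^2]$. Then $\mathbb E[(\xi^*)^2]\le C\|v\|_{22}^2$. Let
$$d(t)=\langle\tilde{\mathcal H}_u(t,\bar X,\bar X_\delta,\bar u,P_0,H_0),v\rangle\ge0,\qquad\mathcal D=\mathbb E\int_s^{s'}(d+|v|^2+|q|^2)\,dt.$$
The Itô formula for $\langle P_0,\xi\rangle$, Taylor's formula and (4.2) give
$$R\le\mathbb E\int_s^{s'}(d+C|v|^2+C\Lambda^2|\xi|^2)\,dt+C\varepsilon\,\mathbb E[(\xi^*)^2]\le C\mathcal D.$$
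It remains to estimate $\mathcal D$.

Apply (2.3) for $u$ with the test value $\bar u(t)$, and subtract $d$. In each difference of products, let the difference of the coefficients multiply $(P_0,H_0)$. Strong convexity gives
$$d+\lambda|v|^2\le|v|\{\rho+C(\Lambda|\xi|+|p|+|q|+\varepsilon|v|)\}.$$
Consequently,
$$\mathcal D\le C(\|\rho\|_{22}^2+\varepsilon^2\bar p^{\,2}+\|q\|_{22}^2).\tag{4.8}$$

The difference of the adjoint equations is $dp=-\{f+\mathbb E_t[Z+Z']\}\,dt+q\,dB$. The same decomposition of products and (4.2) give
$$|f|\le C(|p|+|q|+\Lambda^2|\xi|+\Lambda|v|),\qquad|p(s')-Y|+\|Z'\|_1\le C\varepsilon\xi^*.$$
Since $p(t)=\mathbb E_t[p(s')+\int_t^{s'}(f+Z+Z')\,dr]$, Doob's inequality yields
$$\bar p^{\,2}\le C(\mathbb E|Y|^2+\mathbb E\|Z\|_1^2+\varepsilon^2\mathcal D).\tag{4.9}$$
The Itô formula for $|p|^2$, with $\|p\|_{22}\le\sqrt h\,\bar p$, yields
$$\|q\|_{22}^2\le C\Big(\mathbb E|Y|^2+\mathbb E\int_s^{s'}|p||Z|\,dt+\varepsilon^2\mathcal D+\varepsilon\bar p\,\mathcal D^{1/2}+\varepsilon^2\bar p^{\,2}\Big).$$
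Substitute this into (4.8), and use Young's inequality and (4.9). For small $\varepsilon_0$ we obtain
$$\mathcal D\le C\Big(\|\rho\|_{22}^2+\mathbb E|Y|^2+\mathbb E\int_s^{s'}|p||Z|\,dt+\varepsilon^2\,\mathbb E\|Z\|_1^2\Big).\tag{4.10}$$

The integral term is at most $\bar p^{\,2}+\mathbb E\|Z\|_1^2$, so (4.9) gives (4.6). Under the additional assumption, (4.2) holds with any $t\in[s,s']$ in place of $s'$. As $P_0(t)=D_xW(t,\bar X)$, we have
$$|p(t)|\le|P(t)-D_xV(t,X)|+C\varepsilon\xi^*.$$
Inserting this in (4.10) and applying Young's inequality gives (4.7). □

### 4.2. Continuation over the whole horizon

Repeated use of Proposition 4.1 alone might require blocks whose lengths are summable. The following proof rules this out.

**Theorem 4.1.** *Under Hypotheses 2.1–2.3, every stage is prepared and the time $0$ is regular. In particular, $V(t,\cdot)$ has a Lipschitz gradient on $\mathbb M$, uniformly in $t\in[0,T]$. Moreover, $[0,T]$ can be partitioned into finitely many blocks.*

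*Proof.* Consider a prepared stage and a regular time $S\in(T_0,T_1]$. Let $K_1$ be the Lipschitz constant of $DV(S,\cdot)$. We claim that there is a $\tau>0$, *independent of $S$ and $K_1$*, such that for suitable $K$ and $h$ all times in $[(S-\tau)\vee T_0,S]$ are regular with property $(K,h)$.

We shall choose $K\ge K_1\vee1$, so that $S$ has this property, and $h\le\tau\le1\wedge\delta$ with $\varepsilon\le\varepsilon_0$. Suppose that all times in $[t_1,S]$ are regular with property $(K,h)$. Let $t\ge(S-\tau)\vee T_0$ lie in $[t_1-h/4,t_1)$. By Proposition 4.1, $t$ is regular. We must show that it has property $(K,h)$.

Fix $z=(x,\varphi)$, and let $\eta$ be supported in a subinterval of $[T_0,t]$ of length at most $h$. Let $u$ be optimal from $(t,z)$, with state $X$ and adjoint processes $(P,H)$. The perturbation $\eta$ does not reach the coefficients before $T_1$. Hence, up to time $S$, the state of $u$ from $(t,x,\varphi+\eta)$ is $X^\eta=X+\eta$. For $r\in[t,S]$, define
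$$w(r)=V(r,X^\eta)-V(r,X),\qquad Y(r)=D_xV(r,X)-D_xV(r,X^\eta).$$

We first estimate $Y$. The process $w$ is a submartingale, and (3.2) gives $|w|\le w_0:=C\sqrt h\,\|\eta\|$. Since $w+w_0$ is a nonnegative submartingale,
$$\mathbb E|w(r+\Delta)-\mathbb E_rw(r+\Delta)|^2\le\mathbb E(w(r+\Delta)+w_0)^2-\mathbb E(w(r)+w_0)^2.$$
By (3.6),
$$w(r+\Delta)-\mathbb E_rw(r+\Delta)=-\Big\langle Y(r),\int_r^{r+\Delta}\sigma\,dB\Big\rangle+o(\Delta^{1/2})\quad\text{in }L^2.$$
Summing over a partition and using $a\ge\lambda I$, we obtain
$$\mathbb E\int_t^S|Y(r)|^2\,dr\le4w_0^2/\lambda\le Ch\|\eta\|^2.\tag{4.11}$$

For each $k\ge1$ with $t+kh/2<S$, choose $s_k\in[t+(2k-1)h/4,\,t+kh/2]$ minimizing $\mathbb E|Y|^2$ on that interval. Add the endpoints $s_0=t$ and $s_N=S$. Then $s_1\ge t_1$, the mesh is at most $h$, and $N\le3\tau/h$. By (4.11) and the bound $|Y(S)|\le K_1\|\eta\|$,
$$\sum_{k=1}^N\mathbb E|Y(s_k)|^2\le(C+K_1^2)\|\eta\|^2.\tag{4.12}$$

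On $(s_{k-1},s_k)$, let $Z_k=D_\varphi V(s_k,X)-D_\varphi V(s_k,X^\eta)$. Lemma 4.1 gives $\|Z_k\|\le CK\|\eta\|$, and so $\|Z_k\|_1^2\le ChK^2\|\eta\|^2$.

By Proposition 3.2, on this block $(P,H)$ solves (4.5) for the state $X^\eta$, with errors $Y(s_k)$ and $Z_k$ and with zero residual. Also $P(r)-D_xV(r,X^\eta)=Y(r)$. Since $V(\cdot,X)+\int G$ is a martingale, the expected loss of $u$ on this block, for the perturbed problem, is $\mathbb E[w(s_k)-w(s_{k-1})]$.

Apply (4.6) on the first block and (4.7) on the others, conditionally on $\mathcal F(s_{k-1})$. By (4.11) and the Cauchy–Schwarz inequality, the integral terms sum to at most
$$(Ch\|\eta\|^2)^{1/2}(CNK^2\|\eta\|^2)^{1/2}\le C\sqrt\tau\,K\|\eta\|^2.$$
Together with (4.12), this gives
$$\mathbb Ew(S)-w(t)\le C_0\{1+K_1^2+\sqrt\tau\,K+(h+\varepsilon^2)K^2\}\|\eta\|^2,$$
where $C_0$ depends only on the data and (3.1). The same estimate holds for $-\eta$, and the two values of $w(S)$ sum to at least $-K_1\|\eta\|^2$. Hence $t$ has property $(K,h)$ provided that
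$$K_1+2C_0\{1+K_1^2+\sqrt\tau\,K+(h+\varepsilon^2)K^2\}\le K.$$
To achieve this, first choose $\tau$ with $2C_0\sqrt\tau\le\frac12$. Then take $K=1+2K_1+4C_0(2+K_1^2)$. Finally, take $h\le\tau$ so small that $\varepsilon\le\varepsilon_0$ and $(h+\varepsilon^2)K^2\le1$. Induction in steps of length $h/4$ proves the claim.

Suppose now that $T_1$ is regular. Finitely many applications of the claim show that $T_0$ is regular and that the stage is a finite union of blocks. By (3.7) and (3.8), $D_\varphi V(T_0,\cdot)$ is uniformly bounded in $L^\infty$. With Proposition 3.1, this gives (3.1) at $T_0$, so the preceding stage is prepared. Since $T$ is regular and the last stage is prepared, induction over the stages completes the proof. □

## 5. A necessary and sufficient maximum principle

We now return to the problem of Section 2.

**Theorem 5.1.** *Assume Hypotheses 2.1–2.3, and let $T$ and $\delta$ be arbitrary. For every initial condition in $\mathbb M$ there is a unique optimal control $\bar u$. There is a constant $C$, independent of the initial condition, such that every control $u$ satisfies*
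$$C^{-1}\,\mathbb E\int_0^T|u-\bar u|^2\,dt\le J(u)-J(\bar u)\le C\,\mathbb E\int_0^T\rho_u^2\,dt.\tag{5.1}$$
*In particular, a control is optimal if and only if it is an extremal. The coupled system (2.1)–(2.3) with $\rho=0$ therefore has exactly one adapted square-integrable solution.*

*Proof.* Theorem 4.1 gives an optimal control $\bar u$ and a partition $0=s_0<\dots<s_N=T$ into blocks. Constants may now depend on this partition and on the Lipschitz constant of $DV$.

Let $u$ be any control, with state $X$ and adjoint processes $(P,H)$. Define
$$R_k=\mathbb E_{s_k}\Big[\int_{s_k}^TG\,dt+g(X(T))\Big]-V(s_k,X)\ge0,\qquad Y_k=P(s_k)-D_xV(s_k,X),$$
$$Z_k(t)=\mathbb E_{s_k}[\mathcal H_y(t+\delta)]-D_\varphi V(s_k,X)(t),\qquad t\in(s_{k-1},s_k).$$
Conditionally on $\mathcal F(s_k)$, the function $J(s_k,\cdot\,;u)-V(s_k,\cdot)$ is nonnegative. By (2.5) and Theorem 4.1,
$$0\le R_k+\langle Y_k,e\rangle+\int_{s_{k-1}}^{s_k}\langle Z_k,\eta\rangle\,dt+C(|e|^2+\|\eta\|_\infty^2)$$
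for all $e$ and all bounded $\eta$ supported in the block. Minimizing over $(e,\eta)$ gives $|Y_k|^2+\|Z_k\|_1^2\le4CR_k$.

On the block, (2.2) is (4.5) with errors $Y_k$ and $Z_k$. Thus (4.6) yields
$$\mathbb ER_{k-1}-\mathbb ER_k\le C\,\mathbb ER_k+C\,\mathbb E\int_{s_{k-1}}^{s_k}\rho_u^2\,dt.$$
Since $R_N=0$ and $R_0=J(u)-J(\bar u)$, backward induction proves the upper bound in (5.1).

On the $k$th block, $\bar u$ is the minimizer $\hat u$ of Proposition 4.1, evaluated at the optimal state at time $s_{k-1}$. By (4.3), the Lipschitz continuity of $\hat u$ and the stability of (2.1),
$$\mathbb E\int_{s_{k-1}}^{s_k}|u-\bar u|^2\,dt\le C\,\mathbb E[R_{k-1}-R_k]+C\,\mathbb E\int_0^{s_{k-1}}|u-\bar u|^2\,dt.$$
Forward induction proves the lower bound, and hence uniqueness. Extremals are optimal by (5.1), and the converse is part of Proposition 2.1. □

Note that, by (3.7) and (3.8), the adjoint processes of the extremal are bounded and are given by derivatives of $V$. The process $\mathcal H_y$ corresponds to the dual variable $\dot Q$ of [25, (4.22)]. Its conditional expectation remains the marginal cost of the past trajectory, although the problem is no longer convex.

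**Example 5.1.** Take $n=m=1$, $\mathbb U=[1,2]$, and
$$b=u\sin(x+y),\qquad\sigma=\sqrt{u(2+\cos y)},\qquad G=u^2+\cos(x-y),\qquad g=\cos x.$$
Both the control and the delay enter the diffusion, and neither cost is convex in the state. Hypotheses 2.1–2.3 hold. For every horizon and delay there is therefore exactly one extremal, and it is optimal.

## 6. The need for strong convexity in the control

Ellipticity cannot be omitted from Theorem 5.1. For $dX=u\,dt$, $X(0)=0$, $\mathbb U=[-1,1]$, $G=u^2/2$ and $g=\cos x$, the control $u=0$ is an extremal which is not optimal when $T>1$. Strong convexity cannot be omitted either, even for additive noise.

**Theorem 6.1.** *There is a problem with $n=m=2$, $\sigma=I$ and $\mathbb U=[-1,1]$ which satisfies Hypotheses 2.1 and 2.3(ii), in which $b$ is affine in $u$ and $G$ is independent of $u$, and which has a non-optimal control minimizing its Hamiltonian pointwise.*

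*Proof.* Let $\delta=1$, $T=2$ and $g=0$, with zero initial path. For $k\ge k_0$, where $k_0$ is large, set
$$\nu_k=2^k,\qquad\epsilon_k=2^{-10k^2},\qquad\kappa_k=2^{50k},\qquad\tau_k=16^{-k}/4,\qquad a_k=\nu_k\epsilon_k^2.$$
For $k=k_0,k_0+1,\dots$ in turn, place four consecutive intervals in $[0,1)$:

- a pause of length $2^{-k}$;
- a writing interval of length $\kappa_k^{-2}$;
- a steering interval $[t_k^-,t_k]$ of length $4^{-k}$;
- a reading interval of length $4^{-k}$.

Let $w_k$ and $r_k$ be the symmetric tent functions of integral $1$ on the writing and reading intervals. Let $c$ be the tent function of slopes $\pm1$ on each steering interval, and zero elsewhere. Its integral over $[t_k^-,t_k]$ is $\tau_k$. The state $(X,\Xi)$ and the running cost are given by
$$dX=c(t)u\,dt+dB_1,\qquad d\Xi=\sum_k\epsilon_kw_k(t-1)\cos(\kappa_kX_\delta-\nu_k\Xi)\,dt+dB_2,$$
$$G=\sum_k\epsilon_kr_k(t-1)\cos(X_\delta+\nu_k\Xi).$$
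Since $\sum_k\epsilon_k\kappa_k^j<\infty$ for every $j$, the stated hypotheses hold. We shall choose the control so that the first adjoint component $P_1$ vanishes on every steering interval.

Put $M_j(s)=\mathbb E_1[e^{ij\Xi(1+s)}]$. Then $J(u)=\mathbb E\sum_k\Phi_k$, where
$$\Phi_k=\epsilon_k\int r_k(s)\operatorname{Re}\{e^{iX(s)}M_{\nu_k}(s)\}\,ds.$$
The $k$th pause multiplies $M_j$ by $\exp(-j^22^{-k-1})$. Hence $|M_j|\le2j\epsilon_k$ on the next three intervals, for $j=\nu_k$ and $j=2\nu_k$. On these intervals the Itô formula gives
$$M_{\nu_k}'=-\tfrac12\nu_k^2M_{\nu_k}+\tfrac i2\nu_k\epsilon_kw_k\big(e^{i\kappa_kX}+e^{-i\kappa_kX}M_{2\nu_k}\big).\tag{6.1}$$
It follows that $|\Phi_k|\le2a_k$ and
$$\Phi_k=-\tfrac12a_k\{\operatorname{Im}I_k+O(\nu_k\epsilon_k)\},\qquad I_k=\iint r_k(s)w_k(r)e^{-\nu_k^2(s-r)/2}e^{iX(s)+i\kappa_kX(r)}\,dr\,ds.\tag{6.2}$$

For $k>k_0$, let $D_k$ be the derivative of $\sum_j\Phi_j$ under a constant shift of $X$ on $(t_{k-1},t_k)$. The corresponding derivative of $\Xi$ is $O(\epsilon_k\kappa_k)$. The terms with $j<k-1$ do not contribute, $\Phi_{k-1}$ contributes at most $2a_{k-1}$, and the terms with $j>k$ contribute $O(\epsilon_k\kappa_k\sum_{j>k}\epsilon_j\nu_j)$. Differentiating (6.1) gives the contribution of $\Phi_k$. With our choice of parameters,
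$$D_k=-\tfrac12a_k\kappa_k(\operatorname{Re}I_k+\tau_k\gamma_k),\qquad|\gamma_k|\le C2^{-k},\tag{6.3}$$
where $\gamma_k$ is a Borel functional of $(X,\Xi)$ on $[0,1]$. By (2.5), $P_1(t)=\mathbb E_t\sum_{j>k}D_j$ on $[t_k^-,t_k]$. It therefore suffices to arrange that $\mathbb E_{t_{k-1}}D_k=0$ for all $k>k_0$.

If $u$ equals an $\mathcal F(t_k^-)$-measurable variable $u_k$ on $[t_k^-,t_k]$, then $\mathbb E_{t_k^-}I_k=A_ke^{i\tau_ku_k}$, where
$$A_k=e^{iX(t_k^-)}\iint r_k(s)w_k(r)e^{-\nu_k^2(s-r)/2-(s-t_k^-)/2}e^{i\kappa_kX(r)}\,dr\,ds.$$
Let $t_k^0$ be the start of the writing interval. Then $A_k=e^{i(\kappa_k+1)X(t_k^0)}A_k'$, where $A_k'$ is independent of $\mathcal F(t_k^0)$ and $|A_k'|\le1$. The mean of $A_k'$ is bounded below by an absolute positive constant, because the writing interval has length $\kappa_k^{-2}$ and $\nu_k^2(s-r)\le3$.

Put $t_{k_0-1}=0$. Given $\mathcal F(t_{k-1})$, the variable $X(t_k^0)$ is Gaussian with variance at least $2^{-k}$. Hence $|\mathbb E_{t_{k-1}}A_k|$ and $|\mathbb E_{t_{k-1}}A_k^2|$ are at most $\exp(-\kappa_k^22^{-k-1})$. Considering the second moments of the real and imaginary parts, we find an absolute $c_0>0$ such that
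$$\mathbb E_{t_{k-1}}|\operatorname{Re}A_k|\ge c_0,\qquad\mathbb E_{t_{k-1}}|\operatorname{Im}A_k|\ge c_0.\tag{6.4}$$

For $k>k_0$, take $u_k=\theta_k\operatorname{sgn}(\operatorname{Im}A_k)$, where $\operatorname{sgn}0=1$ and $\theta_k$ is a Borel function of the state path up to $t_{k-1}$, with $|\theta_k|\le1$. Applied successively, these rules define an adapted control. By (6.3), the condition $\mathbb E_{t_{k-1}}D_k=0$ becomes
$$\theta_k=\frac1{\tau_k}\arcsin\frac{\cos(\tau_k\theta_k)\,\mathbb E_{t_{k-1}}\operatorname{Re}A_k+\tau_k\,\mathbb E_{t_{k-1}}\gamma_k}{\mathbb E_{t_{k-1}}|\operatorname{Im}A_k|}.\tag{6.5}$$
Regard the conditional expectations as functions of the state path up to $t_{k-1}$. Those involving $A_k$ do not depend on $\theta=(\theta_j)_{j>k_0}$. By Girsanov's theorem and Pinsker's inequality, the conditional law of the future path is Lipschitz in $\theta$, from the supremum norm to total variation. The right-hand side of (6.5) and its Lipschitz constant in $\theta$ are therefore both $O(2^{-k_0})$. For large $k_0$ it is a contraction of the unit ball, and so has a fixed point.

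With this $\theta$, we have $c(t)P_1(t)\equiv0$ for *every* choice of $u_{k_0}$. The Hamiltonian is then independent of the control variable, and is trivially minimized.

Finally, compare the two choices $u_{k_0}=\pm\operatorname{sgn}(\operatorname{Re}A_{k_0})$. By (6.2) and (6.4), their values of $\mathbb E\Phi_{k_0}$ differ by at least $\frac12c_0a_{k_0}\tau_{k_0}$. The remaining costs are bounded by $2\sum_{k>k_0}a_k=o(a_{k_0}\tau_{k_0})$. For large $k_0$ the two controls have different costs, so at least one of them is not optimal. □

## References

[1] Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44**, 384–404.

[2] Bouchard, B. and Tan, X. (2023). On the regularity of solutions of some linear parabolic path-dependent PDEs. arXiv:2310.04308.

[3] Caffarelli, L. A. (1989). Interior a priori estimates for solutions of fully non-linear equations. *Ann. Math.* **130**, 189–213.

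[4] Chen, L. and Wu, Z. (2010). Maximum principle for the stochastic optimal control problem with delay and application. *Automatica* **46**, 1074–1080.

[5] Cheng, G. (2026). Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions. arXiv:2605.24650.

[6] De Feo, F., Federico, S. and Święch, A. (2023). Optimal control of stochastic delay differential equations and applications to path-dependent financial and economic models. arXiv:2302.08809.

[7] De Feo, F. and Święch, A. (2023). Optimal control of stochastic delay differential equations: optimal feedback controls. arXiv:2309.05029.

[8] De Feo, F., Święch, A. and Wessels, L. (2025). Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions. *Electron. J. Prob.* **30**.

[9] Delarue, F. (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stoch. Process. Appl.* **99**, 209–286.

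[10] Ekren, I., Touzi, N. and Zhang, J. (2016). Viscosity solutions of fully nonlinear parabolic path dependent PDEs: Part II. *Ann. Prob.* **44**, 2507–2553.

[11] Fleming, W. H. and Soner, H. M. (2006). *Controlled Markov Processes and Viscosity Solutions*, 2nd edn. Springer, New York.

[12] Fuhrman, M., Masiero, F. and Tessitore, G. (2010). Stochastic equations with delay: optimal control via BSDEs and regular solutions of Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optimization* **48**, 4624–4651.

[13] Guatteri, G. and Masiero, F. (2023). Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case. arXiv:2306.07422.

[14] Haussmann, U. G. (1986). *A Stochastic Maximum Principle for Optimal Control of Diffusions*. Longman, Harlow.

[15] Krylov, N. V. (1982). Boundedly inhomogeneous elliptic and parabolic equations. *Izv. Akad. Nauk SSSR Ser. Mat.* **46**, 487–523.

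[16] Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, Providence, RI.

[17] Larssen, B. (2002). Dynamic programming in stochastic control of systems with delay. *Stoch. Stoch. Reports* **74**, 651–673.

[18] Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55**, 257–266.

[19] Liu, G. and Wang, M. (2026). Maximum principle for stochastic delay evolution equations with jumps. arXiv:2612.01344.

[20] Ma, J., Protter, P. and Yong, J. (1994). Solving forward-backward stochastic differential equations explicitly—a four step scheme. *Prob. Theory Relat. Fields* **98**, 339–359.

[21] Meng, W., Shi, J., Wang, T. and Zhang, J.-F. (2023). A general maximum principle for optimal control of stochastic differential delay systems. arXiv:2302.03339.

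[22] Øksendal, B., Sulem, A. and Zhang, T. (2011). Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations. *Adv. Appl. Prob.* **43**, 572–596.

[23] Peng, S. and Yang, Z. (2009). Anticipated backward stochastic differential equations. *Ann. Prob.* **37**, 877–902.

[24] Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations: II. *Commun. Pure Appl. Math.* **45**, 141–178.

[25] Wang, Z., Hodge, D. J. and Le, H. (2017). Conjugate duality in stochastic controls with delay. *Adv. Appl. Prob.* **49**, 1011–1036.
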